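# A gap theorem for data stream summaries: a converse to the count-min sketch and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

The count-min sketch answers point queries to within $\varepsilon\|a\|_1$ in $O(1/\varepsilon)$ words, whatever the universe size $n$. We determine which classes of counting (0/1) queries can be answered this cheaply on streams with deletions. They are exactly those whose queries are signed sums of point queries on a bounded number of derived keys. Every other class needs $\Omega((1/\varepsilon)\log(1/\varepsilon))$ words, and this gap is tight up to the power of the logarithm. The lower bound holds for all randomized one-pass algorithms, even if counts stay non-negative. We assume that the bound $m$ on the stream length is at least a fixed polynomial in $n/\varepsilon$, and that a word has $\log m$ bits. Algorithms are non-uniform and are not charged for random bits. As applications, we divide all classes of counting queries into four types and characterize the join predicates with $O(1/\varepsilon)$-word summaries.

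## 1. Introduction

A stream of insertions and deletions over $n$ items defines a vector $a$, where $a_i$ is the number of copies of item $i$ now present. A *counting query* names a set of items and asks for their total count. The permitted sets are fixed in advance, and we write them as the rows of a 0/1 matrix $M$. Points, ranges and neighborhoods in a metric are examples. The aim is a small summary from which any one query can be estimated to within $\varepsilon\|a\|_1$.

Cormode and Muthukrishnan [5] showed that $O(1/\varepsilon)$ counters suffice for point queries and for equijoin sizes. The size of their count-min (CM) sketch is linear in $1/\varepsilon$ and does not involve $n$. They also noted that some similar-looking problems require $1/\varepsilon^2$. This raises the question of which queries behave like point queries. Existing results do not answer it.

- General upper bounds, such as the factorization method of [4], give only sufficient conditions.
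- Lower bounds usually treat one problem, or one method, at a time [17].
- Reductions from algorithms to linear sketches [1,13,15,16] do not say which queries have small linear sketches.

We show that the CM sketch already covers every case. Call a class of query matrices *keyed* if each matrix is a signed sum of a bounded number of tests of the form "a key of the query equals a key of the item." CM sketches on these keys answer the queries in $O(1/\varepsilon)$ words. Our results, for streams with deletions, are as follows.

1. Every class that is not keyed needs $\Omega((1/\varepsilon)\log(1/\varepsilon))$ words. This holds for every small $\varepsilon$, with an absolute constant (Theorem 2).
2. The cost of a class is $O(1)$, or $\Theta(1/\varepsilon)$, or between $\Omega((1/\varepsilon)\log(1/\varepsilon))$ and $O(\varepsilon^{-2+\tau})$ for some $\tau>0$, or unbounded in $n$. Each case has a combinatorial description (Theorem 4).
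3. Hamming balls of any fixed positive radius are not keyed, yet take only $(1/\varepsilon)\log^{O(1)}(1/\varepsilon)$ words (Theorem 5).
4. Join sizes can be estimated in $O(1/\varepsilon)$ words exactly when the predicate is a Boolean combination of boundedly many equijoins on derived keys (Corollary 1).

The scope of these statements needs some comment.

- The bound $m$ on the stream length must be at least a fixed polynomial in $n/\varepsilon$, and a word has $\log m$ bits. We charge only for the memory state.
- Deletions are essential. Without them, range queries take $O(1/\varepsilon)$ words [10], although they are not keyed.
- The number of keys we obtain is independent of $n$, but it is enormous. The keys need not be easy to compute.

Section 2 fixes the model and Section 3 describes the keyed sketch. Section 4 proves the gap theorem. Its main tool, Theorem 3, rounds an approximate factorization of an integer matrix to an exact decomposition into equality tests. Section 5 gives the applications, Section 6 relates the results and methods to earlier work, and Section 7 concludes.

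## 2. Preliminaries

Let $M\in\{0,1\}^{Q\times[n]}$, with $Q$ finite. Query $q\in Q$ asks for $M_qa=\sum_iM_{qi}a_i$. Each update changes one count by $\pm1$, and counts never become negative. Logarithms are binary, and $0<\varepsilon\le1/8$.

An *algorithm* is a probability distribution over deterministic automata that read the updates. The answer is a function of the final state and the query. An *$\varepsilon$-algorithm* answers within $\varepsilon\|a\|_1$ with probability at least $3/4$, for each query and each stream of length at most $m$. It uses $w$ *words* if every automaton has at most $m^w$ states. A clock, and hence fresh coins at each step, can be added for one more word.

Throughout we assume
$$m\ge(n/\varepsilon)^{C_0},$$
where $C_0$ is a sufficiently large absolute constant. For a class $\mathcal M$ of matrices, $W_{\mathcal M}(\varepsilon)$ is the supremum of the number of words needed, over $M\in\mathcal M$ and all such $m$. Our lower bounds hold for each such $m$ separately.

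We use three measures of a matrix besides its rank.

- A *test* is a matrix with entries $[\varphi(q)=\psi(i)]$, for arbitrary functions $\varphi,\psi$ called *keys*. The *block complexity* $\operatorname{bl}(E)$ of an integer matrix is the least $k$ such that $E$ is a sum of $k$ tests with signs $\pm1$. A class is *keyed* if $\operatorname{bl}$ is bounded on it.
- The *factorization norm* $\gamma_2(A)$ is the minimum of $\max_q\|u_q\|\cdot\max_i\|v_i\|$ over all representations $A_{qi}=\langle u_q,v_i\rangle$. Unmarked vector norms are Euclidean.
- The *communication cost* $\operatorname{cc}(M)$ is the least length of a message, from the holder of $i$ to the holder of $q$, that lets the latter output $M_{qi}$ with probability $2/3$. Random coins are public.

Write $\circ$ for the entrywise product and $\|A\|_\infty$ for the largest absolute entry. A product of tests is a test, and so is any condition on $q$ alone or on $i$ alone. Hence a Boolean combination of boundedly many tests has bounded block complexity. We use the standard facts that $\gamma_2$ is a norm and that
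$$\|A\|_\infty\le\gamma_2(A),\qquad \gamma_2(A\circ A')\le\gamma_2(A)\gamma_2(A'),\qquad \gamma_2(E)\le\operatorname{bl}(E).$$

## 3. Keyed count-min sketches

### 3.1. Data structure

Suppose that $M_{qi}=\sum_{j=1}^k\sigma_j[\varphi_j(q)=\psi_j(i)]$, with $\sigma_j=\pm1$. For each $j$, keep a CM sketch with parameters $(\varepsilon/k,\delta/k)$ over the values of the $j$th key.

### 3.2. Update and estimation procedures

An update to item $i$ is applied to entry $\psi_j(i)$ of sketch $j$, for each $j$. To answer $q$, pose the point query $\varphi_j(q)$ to sketch $j$ and add the results with signs $\sigma_j$.

**Theorem 1.** *With probability at least $1-\delta$ the error is at most $\varepsilon\|a\|_1$. The structure has $O((k^2/\varepsilon)\log(2k/\delta))$ counters, and an update touches $O(k\log(2k/\delta))$ of them.*

**Proof.** Each sketched vector is non-negative and has $L_1$ norm $\|a\|_1$. By [5, Theorem 1], each point query errs by more than $(\varepsilon/k)\|a\|_1$ with probability at most $\delta/k$. Take a union bound. □

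## 4. Recovering the keys from an algorithm

Our main result is a converse to Theorem 1. A good algorithm at a single accuracy already forces the keys to exist.

**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ and a function $F$ with the following property. Let $\varepsilon\le\varepsilon_0$. If a 0/1 matrix $M$ has an $\varepsilon$-algorithm using at most $(c/\varepsilon)\log(1/\varepsilon)$ words, for some $m\ge(n/\varepsilon)^{C_0}$, then $\operatorname{bl}(M)\le F(\varepsilon)$.*

We first turn the algorithm into a real linear sketch. From the sketch we obtain approximate factorizations of pieces of $M$, with norm $O(\varepsilon w)$ and error about $\varepsilon^{1/3}$. We then show that an error exponentially small in the norm can be rounded away.

### 4.1. From algorithms to linear sketches

Let $\Delta=\{a\in\mathbb R^n:a\ge0,\ \|a\|_1\le1\}$.

**Lemma 1.** *Suppose $M$ has an $\varepsilon$-algorithm using $w\ge1$ words. Then there is a random matrix $S$ with $O(w)$ rows, and a randomized decoder that knows the randomness of $S$, with the following property. For each $q$ and each $a\in\Delta$, the decoder, given $q$ and $Sa$, answers within $2\varepsilon$ of $M_qa$ with probability at least $0.7$.*

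**Proof.** Put $B=\lfloor m^{1/9}\rfloor$, $\ell=B^7$, $\sigma=B^{3.4}$ and $R=B^{3.45}$. Call a quantity *negligible* if it is at most $n^{O(1)}B^{-\Omega(1)}$. We take $C_0$ so large that each such quantity below is at most $\varepsilon/1000$.

Let $x_1,\dots,x_\ell$ be independent and uniform on $\{0,\dots,B-1\}^n$, with sum $x$. Let $\xi$ be a standard Gaussian vector, and let $y$ be the coordinatewise rounding of $Ra+\sigma B^{0.01}\mathbf 1+\sigma\xi$. Except with negligible probability, $y\ge0$ and $\|y-Ra\|_1/R$ is negligible.

Feed the algorithm $x_1,\dots,x_\ell$ and then $y-x$, each as a shortest sequence of unit updates in a fixed order. In the event just described, counts stay non-negative and the length is at most $3nB^8\le m$. So the output divided by $R$ is within $2\varepsilon$ of $M_qa$ with probability at least $0.74$.

Let $\Theta$ consist of the automaton and its states after each of the first $\ell$ blocks. The law of $\Theta$ does not depend on $a$, and the output is a function of $\Theta$, $q$ and $y-x$. Given $\Theta$, the $x_j$ are independent and uniform on certain sets $A_j$. Each block leads to one of at most $m^w$ states. Hence, with probability at least $1-1/B$,
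$$|A_j|\ge B^{n-8}m^{-w}\quad\text{for all }j.\tag{1}$$
Set $S=0$ if (1) fails. From now on, condition on a $\Theta$ that satisfies it.

Let $x_j$ have mean $\mu_j$ and covariance $\Sigma_j$. Suppose $\Sigma_j$ has $r$ eigenvalues below 1, and let the rows of $U$ be the corresponding orthonormal eigenvectors. By Markov's inequality, at least half of the points $z\in A_j$ satisfy $\|U(z-\mu_j)\|\le\sqrt{2n}$. The unit cubes at these points lie in
$$\{z\in[0,B]^n:\|U(z-\mu_j)\|\le3\sqrt n\}.$$
By the Cauchy–Binet formula, some $r\times r$ minor of $U$ has absolute value at least $n^{-r/2}$. Integrating first over its coordinates bounds the volume of this set by $B^{n-r}(6n)^r\le B^{n-r/2}$. With (1), this gives $r=O(w)$.

Thus $\Sigma_j\succeq I-\Pi_j$ for a projection $\Pi_j$ of rank $O(w)$. The average of the $\Pi_j$ has trace $O(w)$, so it has $O(w)$ eigenvalues above $1/2$. Therefore $\Sigma=\sum_j\Sigma_j$ has $O(w)$ eigenvalues below $\ell/2$. Take the corresponding eigenvectors as the rows of $S$.

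For any measurable set $T$, the function $z\mapsto\Pr[\sigma\xi-z\in T]$ has third directional derivatives of size $O(\sigma^{-3})$. Replace the $x_j$ one at a time by Gaussians with the same means and covariances. By Taylor's theorem, this changes the law of $\sigma\xi-x$ by $O(\ell n^{3/2}B^3/\sigma^3)$ in total variation, which is negligible.

If $a'\in\Delta$ and $Sa'=Sa$, then $a-a'$ lies in the span of the eigenvectors of $\Sigma$ with eigenvalue at least $\ell/2$. Shifting the resulting Gaussian by $R(a-a')$ therefore changes its law by $O(R/\sqrt\ell)$, again negligible. Since $x$ is integral, the laws of $y-x$ for $a$ and for $a'$ differ negligibly.

The decoder picks the shortest $a'\in\Delta$ with $Sa'=Sa$. It samples $y-x$ for $a'$ given $\Theta$, and returns the automaton's output divided by $R$. □

### 4.2. From linear sketches to factorizations

**Lemma 2.** *Under the hypothesis of Lemma 1, there is a random subspace $V\subseteq\mathbb R^n$ of dimension at most $s=O(w)$ such that, for each $q$ and each $\omega\in\Delta$,*
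$$\Pr\big[\exists f\in V:\ \|\omega\circ(M_q-f)\|\le160\varepsilon\big]\ge0.999.$$

**Proof.** Let $a=\omega\circ\xi$, where the $\xi_i$ are independent with density $2\sin^2(\pi t)$ on $[0,1]$. The square root of the joint density has a derivative of $L_2$ norm $\pi$ in every unit direction. So shifting $\xi$ by a vector of length $1/40$ changes its law by at most $\pi/40<0.08$ in total variation.

Fix the randomness of $S$, and suppose that no $f$ in the row space of $S$ satisfies the inequality. Orthogonal projection gives a unit vector $\zeta$ with $S(\omega\circ\zeta)=0$ and $M_q(\omega\circ\zeta)>160\varepsilon$. The inputs defined by $\xi$ and $\xi+\zeta/40$ have the same sketch, and their answers differ by more than $4\varepsilon$. Their success probabilities therefore sum to at most 1. Averaging over $\xi$, the decoder succeeds with probability at most $0.54$.

Its overall success probability is at least $0.7$. Hence the row space contains a suitable $f$ with probability at least $1/3$. Let $V$ be the sum of 20 independent copies of the row space. □

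Put $N=20000s$. For a list $J=(j_1,\dots,j_N)$ of items, write $f_J=(f_{j_1},\dots,f_{j_N})$. Say that $J$ *covers* $i$ if there is $v\in\mathbb R^N$ with $\|v\|\le1$ and $f_i=\langle f_J,v\rangle$ for all $f\in V$. Let $I(J)$ be the set of items that $J$ covers with probability at least $0.99$ over $V$.

**Lemma 3.** *For any random subspace $V$ of dimension at most $s$, there is a distribution on lists $J$ under which each item lies in $I(J)$ with probability at least $0.99$.*

**Proof.** Restrict $V$ to a list of $N+1$ items. The diagonal entries of the orthogonal projection onto the resulting subspace sum to at most $s$, so at most $2s$ of them exceed $1/2$. At any other position, the square of $f$ is at most the sum of its squares at the remaining positions, for all $f\in V$. That item is therefore covered by the others.

Draw $i,j_1,\dots,j_N$ independently from any distribution $\nu$. By symmetry, $J$ fails to cover $i$ with probability at most $2s/N=10^{-4}$. By Markov's inequality, some $J$ has $\nu(I(J))\ge0.99$. The minimax theorem gives the claim. □

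**Lemma 4.** *Let $V$ be as in Lemma 2, and put $\kappa=640\varepsilon N$. Fix a list $J$ and a row $q_0$. Define $E_{qi}=M_{qi}-M_{q_0i}$ for the items $i\in I(J)$ and the rows $q$ that agree with $q_0$ on $J$. Then there is a matrix $A$ with*
$$\gamma_2(A)\le2\kappa,\qquad\|E-A\|_\infty=O\big((1+\kappa)\varepsilon^{1/3}\big).$$

**Proof.** Put $r=\lceil\varepsilon^{-2/3}\rceil$ and $\alpha_0=640\varepsilon r+2(1+\kappa)/\sqrt r$. Give each row $q$ an arbitrary distribution $\lambda_q$ on $I(J)$. By the minimax theorem, it suffices to find $A$ with $\gamma_2(A)\le2\kappa$ and $\mathsf E_{i\sim\lambda_q}|E_{qi}-A_{qi}|\le2\alpha_0$ for all $q$.

Given $V$, let $\chi_i$ indicate that $J$ covers $i$. Let $v_i$ be a covering vector, or zero if there is none. Say that $V$ *fits* $q$ if some $u$ with $\|u\|\le\kappa$ satisfies
$$\mathsf E_{i\sim\lambda_q}\big|\chi_iE_{qi}-\langle u,v_i\rangle\big|\le\alpha_0.$$

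We first show that $V$ fits $q$ with probability at least $0.99$. Draw $i_1,\dots,i_r$ independently from $\lambda_q$. Let $\omega$ put weight $1/(2N)$ on each entry of $J$ and $1/(2r)$ on each $i_t$, adding weights on repeated items. Apply Lemma 2 to $q$ and to $q_0$. With probability at least $0.998$, some $f\in V$ has $\|\omega\circ(M_q-M_{q_0}-f)\|\le320\varepsilon$. Since the two rows agree on $J$, the vector $u=f_J$ then satisfies
$$\|u\|\le\kappa,\qquad|\chi_{i_t}E_{qi_t}-\langle u,v_{i_t}\rangle|\le640\varepsilon r\quad\text{for all }t.\tag{2}$$

Now fix a $V$ that does not fit $q$. By minimax there are numbers $\sigma_i\in[-1,1]$ such that
$$\mathsf E_{i\sim\lambda_q}\,\sigma_i\big(\chi_iE_{qi}-\langle u,v_i\rangle\big)>\alpha_0\quad\text{whenever }\|u\|\le\kappa.$$
The vectors $\sigma_i(\chi_iE_{qi},v_i)$ have squared norm at most 2. With probability at least $1/2$, their sample mean is within $2/\sqrt r$ of their expectation. In that case no $u$ satisfies (2). So $V$ fails to fit $q$ with probability at most $0.004$.

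Let $\theta_q$ indicate that $V$ fits $q$, and let $u_q$ be a fitting vector, or zero if there is none. Define
$$A'_{qi}=\mathsf E_V\langle u_q,v_i\rangle,\qquad \Pi_{qi}=\mathsf E_V\,\theta_q\chi_i.$$
Then $\gamma_2(A')\le\kappa$ and $\mathsf E_{i\sim\lambda_q}|\Pi_{qi}E_{qi}-A'_{qi}|\le\alpha_0$.

It remains to divide by $\Pi$. We have
$$1-\Pi_{qi}=\mathsf E_V(1-\theta_q)+\mathsf E_V\,\theta_q(1-\chi_i).$$
The second term is an inner product of random variables with $L_2$ norms at most $1$ and $0.1$. So this matrix has $\gamma_2$ norm at most $0.11$. Summing its entrywise powers shows that the entrywise reciprocal of $\Pi$ has $\gamma_2$ norm at most 2. Take $A_{qi}=A'_{qi}/\Pi_{qi}$. □

### 4.3. From factorizations to keys

**Theorem 3.** *There is a function $G$ with the following property. Let $K\ge1$ be an integer, $E$ an integer matrix, and $A$ a real matrix. If $\gamma_2(A)\le K$ and $\|E-A\|_\infty\le2^{-16K}$, then $\operatorname{bl}(E)\le G(K)$.*

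In this subsection, "bounded" means bounded in terms of $K$. Put $\alpha=2^{-16K}$ and $d=32K^2$. Duplicate columns do not affect block complexity, so assume that the columns of $E$ are distinct. Write $A_{qi}=\langle u_q,v_i\rangle$ with $\|u_q\|\le1$ and $\|v_i\|\le K$. Define the seminorm
$$|v|_*=\max_q|\langle u_q,v\rangle|\le\|v\|.$$

Call $v$ *$\beta$-integral* if $\|v\|\le K$ and every $\langle u_q,v\rangle$ is within $\beta$ of an integer. These integers form its *rounding* $[v]\in\{-K,\dots,K\}^Q$. We always have $\beta\le2\alpha$, so vectors with different roundings are at distance at least $3/4$.

A *bunch* is a list of more than $2d$ such vectors, with distinct roundings, that has a *limit* $z\in\mathbb Z^Q$ in the following sense. For each $q$, at most $d$ members have $[v](q)\ne z(q)$. The limit is unique. Any sublist with more than $2d$ members is a bunch with the same limit.

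**Lemma 5.**

(a) *Suppose $\beta+2Kd/T\le2\alpha$. The mean of a bunch of $T$ $\beta$-integral vectors is $(\beta+2Kd/T)$-integral, and its rounding is the limit. Its squared norm is at least $1/4$ less than the largest squared norm in the bunch.*

(b) *For each $T>2d$ there is a number $\operatorname{Ram}(T)$, depending only on $T$ and $K$, such that any $\operatorname{Ram}(T)$ $\beta$-integral vectors with distinct roundings include a bunch of size $T$.*

**Proof.** (a) In each row, at most $d$ members are exceptional, and each differs from the limit by at most $2K$. The squared norm of the mean is the average squared norm minus half the average squared distance. The amount subtracted is at least $\frac12(1-1/T)\frac9{16}\ge\frac14$.

(b) By Ramsey's theorem, we can choose $T$ vectors whose pairwise inner products lie in an interval of length $1/8$. The means of two disjoint sublists of size $d/2$ then have squared distance at most
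$$\frac{4K^2}{d/2}+\frac28=\frac12.$$
Fix $q$ and sort the vectors by $[v](q)$. Suppose the $(d/2)$th smallest and $(d/2)$th largest values differ. Then the means of the first and last $d/2$ vectors are at distance at least $3/4$, a contradiction. So all but at most $d$ values are equal. □

The central step shows that vectors cannot all belong to many bunches with different limits. A *configuration of order $T$* consists of a non-empty finite set $\Omega$, a partition of $\Omega$ into *red* cells, a second partition into *blue* cells, and a map $g$ from $\Omega$ to $\beta$-integral vectors. All cells have at least $T$ elements, and the following conditions hold.

- The map $g$ is constant on each blue cell.
- On each red cell, the values of $g$ form a bunch. Write $z(\omega)$ for the limit on the red cell containing $\omega$.
- The map $z$ is injective on each blue cell.

**Lemma 6.** *There is a bounded $T_0>2d$ such that no configuration of order $T_0$ has $\beta=\alpha$.*

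**Proof.** We describe a round that starts from order $T$ and ends at a prescribed order $T'$, provided that
$$T\ge8\max\{\operatorname{Ram}(8T'),(8T')^2\}.$$
Choose $T_0$ to allow $4K^2+1$ rounds, with every order at least $(4K^2+3)\cdot2Kd/\alpha$. By Lemma 5(a), all the means of bunches formed below are then $2\alpha$-integral.

*Refining the cells.* Let $g'(\omega)$ be the mean of $g$ over the red cell of $\omega$. Then $[g']=z$, so $g'$ has distinct roundings on each blue cell.

Split each blue cell into cells of size $8T'$ on which $g'$ is a bunch, discarding fewer than $\operatorname{Ram}(8T')$ elements from each. Write $b(\omega)$ for the limit of this bunch. Next split what remains of each red cell into cells of size $8T'$ on which $b$ is constant or injective, discarding fewer than $(8T')^2$ elements from each.

At most $|\Omega|/4$ elements have been discarded. So one of the two kinds of red cell accounts for at least $3|\Omega|/8$ elements. Keep only that kind. Then repeatedly delete the elements of any cell that has fewer than $T'$ elements left. There are at most $|\Omega|/(8T')$ cells of each color, so this removes fewer than $|\Omega|/4$ elements. A non-empty set $\Omega'$ remains, with all cells of size at least $T'$.

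*The injective case.* Exchange the colors and replace $g$ by $g'$. This gives a configuration of order $T'$ on $\Omega'$. By Lemma 5(a), $\max\|g\|^2$ has dropped by at least $1/4$. This cannot happen in all $4K^2+1$ rounds.

*The constant case.* Now $b$ is constant on the cells of both colors. For each value of $b$, fix the mean of one bunch with that limit, and let $e(\omega)$ be the vector fixed for $b(\omega)$.

Let $P_{\rm r}$ and $P_{\rm b}$ average over the red and the blue cells of $\Omega'$. They are orthogonal projections on vector-valued functions with the root-mean-square norm, and both fix $e$. Put $y=g-e$ and $h=P_{\rm r}y$. Then $P_{\rm b}y=y$, and $y$ has norm at most $2K$.

By Lemma 5(a), $\langle u_q,h(\omega)\rangle$ is within $4\alpha$ of the $q$th entry of $z(\omega)-b(\omega)$. On a blue cell, $z=b$ holds at most once. In any fixed row, however, $z$ and $b$ agree at all but $d$ elements of the cell. Consequently
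$$|h|_*\ge1-4\alpha\ \text{ on at least half of }\Omega',\qquad |P_{\rm b}h|_*\le5\alpha\ \text{ everywhere}.\tag{3}$$

Let $D=6K+1$. Write the Chebyshev polynomial of degree $D$ as $\pm D\,t\,p(t^2)$, with $p(0)=1$. Then $|t\,p(t^2)|\le1/D$ on $[0,1]$. The three-term recurrence shows that the absolute values of the coefficients $p_j$ of $p$ sum to at most $3^D$. Put $X=P_{\rm r}P_{\rm b}$ and
$$h'=p(XX^*)Xy=h+\sum_{j\ge1}p_j(P_{\rm r}P_{\rm b})^jh.$$
The singular values of $X$ lie in $[0,1]$, so $h'$ has norm at most $2K/D<1/3$.

Averaging does not increase the maximum of $|\cdot|_*$. Hence (3) gives $|h'-h|_*\le5\alpha3^D<1/4$ everywhere. It follows that $\|h'(\omega)\|\ge1/2$ on at least half of $\Omega'$. So $h'$ has norm at least $1/\sqrt8>1/3$, a contradiction. □

Fix $T=4T_0$. Call a set of columns a bunch if their vectors $v_i$ form one.

**Lemma 7.** *Each column $i$ can be given a set $L(i)$ of at most $2T$ integer vectors, such that every bunch of $T$ columns has a member $i$ whose set $L(i)$ contains the limit of the bunch.*

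**Proof.** If there are no such bunches, take empty sets. Otherwise consider the following finite game. One player assigns one of the possible limits to each column. The other picks a bunch of $T$ columns. The first player receives the fraction of its members that were assigned its limit.

Suppose the value is at least $1/(2T)$. Let $L(i)$ contain the limits that an optimal strategy assigns to $i$ with probability at least $1/(2T)$. These sets have the required property.

Otherwise, a rational optimal strategy for the second player gives a multiset of bunches against which every assignment earns less than $1/(2T)$ on average. Let $\Omega$ be the set of pairs $(B,i)$, with $B$ a copy in this multiset and $i\in B$. Put $g(B,i)=v_i$, and take the copies $B$ as red cells.

Among the pairs with column $i$, let $\mu_i$ be the largest number that share a limit. Then $\sum_i\mu_i<|\Omega|/(2T)$. From these pairs, greedily extract blue cells of size $T$ with distinct limits. At most $T\mu_i$ pairs are left over, so fewer than $|\Omega|/2$ are discarded in total.

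There are at most $2|\Omega|/T$ cells. Repeatedly deleting those with fewer than $T/4$ elements removes fewer than $|\Omega|/2$ further pairs. What remains is a configuration of order $T_0$, contrary to Lemma 6. □

**Proof of Theorem 3.** Let $\Lambda(i)$ consist of $L(i)$ and one symbol private to $i$. Call its elements *tokens*. For each set $Y$ of tokens, fix at most $|Y|^2$ rows that distinguish the integer vectors in $Y$ from one another. Group the columns with $Y\subseteq\Lambda(i)$ into *$Y$-classes* according to their entries in these rows.

*Claim.* For each $Y$-class and each row $q$, there are an integer $x$ and a set $H$ of boundedly many tokens outside $Y$ such that $E_{qi}=x$ for every $i$ in the class with $\Lambda(i)\cap H=\emptyset$.

If $Y$ contains a private token, the class has one column and the claim is trivial. Otherwise all the sets $\Lambda(i)\setminus Y$, which we call *petals*, are non-empty. Call a value $x$ *frequent* if the class has $\operatorname{Ram}(2T)$ columns with $E_{qi}=x$ and pairwise disjoint petals.

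Such columns include a bunch of size $2T$. Let $z$ be its limit. By Lemma 7, each half of the bunch has a member with $z\in L(i)$. The petals are disjoint, so $z\in Y$. Also, $z$ agrees with the class on the distinguishing rows. Thus $z$ is determined by the class. Since $z(q)=x$, at most one value is frequent.

For each of the at most $2K+1$ values that are not frequent, take a maximal family of disjoint petals of columns with that value. Let $H$ be the union of all these petals. It has bounded size, and it meets the petal of every column whose value is not frequent. This proves the claim.

Now let one player hold $q$ and another hold $i$. They maintain a set $Y\subseteq\Lambda(i)$ known to both, initially empty. In each round, the holder of $i$ announces the entries that identify its $Y$-class. The holder of $q$ finds $x$ and $H$. They test each token of $H$ for equality with each token of $\Lambda(i)$. If nothing matches, $x$ is announced as the answer. Otherwise the first matching token is added to $Y$.

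There are at most $2T+2$ rounds, so the number of transcripts is bounded. The indicator of a transcript is a product of boundedly many tests and complements of tests. The matrix $E$ is the sum of these indicators, each multiplied by its answer. Expanding the products bounds $\operatorname{bl}(E)$. □

### 4.4. Proof of the gap theorem

Take $w=(c/\varepsilon)\log(1/\varepsilon)$, which is at least 1 for small $\varepsilon$. In Lemma 4 we then have $\kappa=O(c\log(1/\varepsilon))$. Choose $c$, and then $\varepsilon_0$, so that
$$K=\lceil2\kappa\rceil\le\tfrac1{64}\log(1/\varepsilon)$$
and the error in that lemma is at most $\varepsilon^{1/4}$. Since $\varepsilon^{1/4}\le2^{-16K}$, Theorem 3 gives $\operatorname{bl}(E)\le G(K)$ for every $J$ and $q_0$.

Let $M^J$ be $M$ with the columns outside $I(J)$ set to zero. The rows fall into at most $2^N$ groups according to their entries on $J$. On each group, $M^J$ is one of the matrices $E$, extended by zeros, plus a repeated row. Hence
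$$\gamma_2(M^J)\le\operatorname{bl}(M^J)\le K':=2^N(G(K)+1).$$

Average $M^J$ over the distribution of Lemma 3. The result is $M$ with each column multiplied by a number in $[0.99,1]$. Therefore $\gamma_2(M)\le2K'$. Applying Theorem 3 again, now with $A=E=M$, gives $\operatorname{bl}(M)\le G(2K')$. This bound depends only on $\varepsilon$. □

## 5. Applications of the gap theorem

### 5.1. Classifying counting queries

Our upper bounds compute a low-rank approximation exactly and estimate its error from a sample.

**Lemma 8.** *Let $A,\tilde A$ be random real matrices of the same shape as $M$. Suppose that $\tilde A$ always has rank at most $r$, and that the two matrices stacked together always have at most $n'$ distinct columns. Suppose also that, for some $\eta\le1$ and all $q,i$,*
$$\mathsf E|A_{qi}-M_{qi}|\le\varepsilon/100,\qquad\mathsf E(A_{qi}-\tilde A_{qi})^2\le\eta.$$
*Then $M$ has an $\varepsilon$-algorithm using $O\big(r+(1+\eta/\varepsilon^2)\log^{3/2}(n'/\varepsilon)\big)$ words.*

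**Proof.** Merge items with identical stacked columns, so that we may take $n'\le n$. Keep $\|a\|_1$ and $r$ linear forms that determine $\tilde Aa$. The case $a=0$ is trivial, so normalize $\|a\|_1=1$.

Suppose we have $k=1+\lceil100\eta/\varepsilon^2\rceil$ independent samples $i_t$ from $a$. Return
$$\tilde A_qa+\frac1k\sum_t(A_{qi_t}-\tilde A_{qi_t}).$$
Its mean squared distance from $A_qa$ is at most $\eta/k$. By Chebyshev's and Markov's inequalities, it is within $\varepsilon$ of $M_qa$ with probability at least $0.94$.

To attempt one sample, give each merged item $i$ an independent unit-rate Poisson process on $(0,\infty)$. Give each point $t$ a uniform sign vector $\xi_t\in\{\pm1\}^b$. Put $Z_i=\sum_t\xi_t/t$ and maintain $Z=\sum_ia_iZ_i$. At query time, look for a point $t\le b$ with $\xi_t=\operatorname{sign}(Z)$, and return its owner if there is one.

The rescaled points $t/a_i$ form a unit-rate process $\Gamma_1<\Gamma_2<\cdots$, and $Z=\sum_j\xi_j/\Gamma_j$. The owner of $\Gamma_1$ has law $a$ and is independent of the event $\operatorname{sign}(Z)=\xi_1$.

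This event has probability $\Omega(b^{-1/2})$. Indeed, with that probability we have $\Gamma_1\le1/(4\sqrt b)$, $\Gamma_2>1$ and $\sum_{j\ge2}\Gamma_j^{-2}\le2$. Chebyshev's inequality then makes all $b$ signs correct with probability at least $7/8$.

Given the positions, any other point matches a given coordinate with probability at most $3/4$. This is because its sign opposes that of $\Gamma_1$ half the time, and it then matches with probability at most $1/2$. The first point is inspected unless $\Gamma_1>b$. So, except with probability $e^{-b}+n'b(3/4)^b$, an attempt returns the owner of $\Gamma_1$ when the event occurs and nothing otherwise. Take $b=O(\log(n'/\varepsilon))$ and $O(k\sqrt b)$ attempts. This supplies the samples except with probability $0.02$.

Finally, each counter needs only $O(1)$ words. The coordinates of $Z_i$ and $Z$ are Cauchy variables of a fixed scale. Capping coefficients at $m^2$ and rounding them to multiples of $m^{-2}$ therefore changes no sign, except with probability $0.01$. For $\tilde A$, use a column basis of maximum volume, so that all coefficients lie in $[-1,1]$. The entries of the queried row are at most $300n$ in absolute value with probability $0.99$. The same rounding then adds error $O(n^2/m^2)$, which the slack above absorbs. □

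Bounded rank implies bounded block complexity, since a 0/1 matrix of rank $r$ has at most $2^r$ distinct rows. Bounded block complexity implies bounded communication cost, by hashing the keys. So every class falls into exactly one of the cases below.

**Theorem 4.** *Let $\mathcal M$ be a class of 0/1 matrices. In the model of Section 2, the following hold as $\varepsilon\to0$.*

1. *If the rank is bounded, then $W_{\mathcal M}(\varepsilon)=O(1)$.*
2. *If the rank is unbounded and $\operatorname{bl}$ is bounded, then $W_{\mathcal M}(\varepsilon)=\Theta(1/\varepsilon)$.*
3. *If $\operatorname{bl}$ is unbounded and $\operatorname{cc}$ is bounded, then for some $\tau>0$ depending on $\mathcal M$,*
$$\Omega\big((1/\varepsilon)\log(1/\varepsilon)\big)\le W_{\mathcal M}(\varepsilon)\le O(\varepsilon^{-2+\tau}).$$
4. *If $\operatorname{cc}$ is unbounded, then $W_{\mathcal M}(\varepsilon)=\infty$ for every $\varepsilon\le1/8$.*

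**Proof.** (1) Keep one counter for each row in a row basis.

(2) The upper bound is Theorem 1. Suppose $M$ has an algorithm with $w=c'/\varepsilon$ words, for a small absolute constant $c'$. For small $\varepsilon$, both the norm and the error in Lemma 4 are at most $1/4$, so $E=0$. Thus every $M^J$ has rank at most $2^N$. By Lemma 3, some $I(J)$ contains at least half of a column basis of $M$. So $M$ has rank at most $2^{N+1}$, a bound depending only on $\varepsilon$.

(3) The lower bound is Theorem 2. By repetition, there is $C\ge1$ such that every $M\in\mathcal M$ has protocols with error $\alpha$ and at most $\alpha^{-C}$ possible messages, for all $\alpha\le1/2$. Let $A$ and $\tilde A$ be the output matrices of protocols with errors $\varepsilon/100$ and $\varepsilon^{1/C}$. Lemma 8 applies with $r\le1/\varepsilon$, $n'=\varepsilon^{-O(C)}$ and $\eta=2\varepsilon^{1/C}$. We may take $\tau=1/(2C)$.

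(4) We bound $\operatorname{cc}(M)$ in terms of the number of words $w$. Take $S$ from Lemma 1 and apply Lemma 3 to its row space. The players draw $S$ and $J$ publicly. With probability at least $0.98$, column $i$ of $S$ equals $S_Jv$ for some $\|v\|\le1$, where $S_J$ consists of the columns listed in $J$. For $\xi$ uniform on $[0,1]^N$, consider
$$a=\frac78e_i+\frac1{8N}\sum_t\xi_te_{j_t},\qquad Sa=S_J\Big(\frac78v+\frac{\xi}{8N}\Big).$$
Since $|M_qa-M_{qi}|\le1/8$ and $2\varepsilon\le1/4$, rounding the decoder's answer gives $M_{qi}$ with probability at least $0.7$.

The holder of $i$ sends each coordinate of $v$ to precision $1/(800N^2)$. The other player can then sample $Sa$ to within $0.01$ in total variation. The protocol succeeds with probability at least $0.67$ and sends $O(N\log N)$ bits. □

### 5.2. Hamming neighborhoods

Let $\mathcal H_\rho$ be the class of matrices $[\operatorname{dist}(q,i)\le\rho]$ on $\{0,1\}^D$, over all $D$. These queries count the near duplicates of a string.

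**Theorem 5.** *For each fixed integer $\rho\ge1$, in the model of Section 2,*
$$\Omega\big((1/\varepsilon)\log(1/\varepsilon)\big)\le W_{\mathcal H_\rho}(\varepsilon)\le(1/\varepsilon)\log^{O(\rho)}(1/\varepsilon)\qquad(\varepsilon\to0).$$

**Proof.** The class is known not to be keyed [11,12], and we recall why. The $\gamma_2$ norm of a square matrix is at least its average singular value. For $\rho=1$ this average is $\mathsf E|1+\xi_1+\cdots+\xi_D|$, with independent signs $\xi_j$, which is unbounded. Larger radii contain this case by padding. Theorem 2 gives the lower bound.

For the upper bound, put $L=\lceil2\log(1/\varepsilon)\rceil\ge\rho$. For each prime $p\le16L^4$, choose independent uniform $y_j,z_j\in\mathbb F_p^{2L}$ and define $\Phi_p(x)=\sum_{j=1}^Dx_jy_jz_j^{\mathsf T}$. Let $r_p(q,i)$ be the rank of $\Phi_p(q)-\Phi_p(i)$. For a uniform vector $z$,
$$p^{-r_p(q,i)}=\Pr_z[\Phi_p(q)z=\Phi_p(i)z].\tag{4}$$
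So this matrix is an average of tests. For each integer $t=\prod_pp^{e_p}$ in $[4L^2,16L^4]$, the matrix $B_t=\prod_pp^{-e_pr_p}$ therefore has $\gamma_2(B_t)\le1$.

Every point of $[0,1/(4L^2)]$ is within $1/(16L^4)$ of one of the numbers $1/t$. On this interval, Markov's polynomial inequality gives $\max|P'|\le8L^4\max|P|$ for polynomials $P$ of degree at most $L$. Hence $\max|P|\le2\max_t|P(1/t)|$.

Repeated differentiation bounds the sum of the coefficients of $P$ of degree at most $\rho$ by $K\max_t|P(1/t)|$, where $K=L^{O(\rho)}$. By duality there are reals $c_t$ with
$$\sum_t|c_t|\le K,\qquad\sum_tc_tt^{-j}=[j\le\rho]\quad(0\le j\le L).$$
Put $A=\sum_tc_tB_t$, so that $\gamma_2(A)\le K$.

If $\operatorname{dist}(q,i)=j\le L$, all the ranks $r_p(q,i)$ equal $j$ except with probability at most $\sum_p2p^{-L}=O(2^{-L})$. When they do, $A_{qi}=M_{qi}$. If $j>L$, then (4) gives $\mathsf E\,p^{-r_p(q,i)}\le p^{-j}+2p^{-2L}$, so each $B_t$ has expected entry $O(2^{-L})$. In both cases,
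$$\mathsf E|A_{qi}-M_{qi}|=O(K2^{-L})\le\varepsilon/100.$$

Column $i$ of $A$ depends only on the matrices $\Phi_p(i)$, which have $L^{O(1)}$ bits in total. Choose a factorization with equal vectors for equal columns. Project its vectors by a normalized Gaussian matrix with $r=\lceil1/\varepsilon\rceil$ rows. The resulting matrix $\tilde A$ has rank at most $r$, and $\mathsf E(A_{qi}-\tilde A_{qi})^2\le2K^2/r$. Apply Lemma 8. □

The same class shows that the error threshold in Theorem 3 is optimal up to the constant 16. For $|t|\le1/2$, the matrix $t^{\operatorname{dist}(q,i)}$ is positive semidefinite with unit diagonal, so its $\gamma_2$ norm is 1. Bernstein's inequality gives
$$|P(0)+P'(0)|\le(2L+1)\max_{|t|\le1/2}|P(t)|$$
for degree at most $L$. By the same duality, every matrix in $\mathcal H_1$ is within $(2L+1)2^{-L}$, entrywise, of a matrix with $\gamma_2$ norm at most $2L+1$.

### 5.3. Join sizes

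Let a stream update two non-negative vectors $b\in\mathbb Z^Q$ and $a\in\mathbb Z^n$, which represent two relations. The size of their join under the predicate $M$ is $b^{\mathsf T}Ma$.

**Corollary 1.** *Let the bound on the stream length be at least $(n/\varepsilon)^{C_0}+1$. A class of predicates admits $O(1/\varepsilon)$-word algorithms that estimate the join size to within $\varepsilon\|a\|_1\|b\|_1$ with probability $3/4$ if and only if the class is keyed.*

**Proof.** For a keyed predicate, the join size is a signed sum of boundedly many inner products between vectors of key counts. By [5, Theorem 3], CM sketches estimate each of them to within $\varepsilon\|a\|_1\|b\|_1$, with probability $1-\delta$, using $O((1/\varepsilon)\log(1/\delta))$ counters. Rescale $\varepsilon$ and $\delta$ as in Theorem 1.

Conversely, a join algorithm answers query $q$ if we append a single insertion of $q$ into an otherwise empty $b$. Apply Theorem 2 at one sufficiently small $\varepsilon$. □

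## 6. Comparison with earlier techniques

Table 1 summarizes the classification. Ranges fall in its last row because the greater-than function has unbounded one-way communication cost [19].

**Table 1.** Words needed for counting queries on streams with deletions.

| Bounded | Unbounded | Words | Example |
|---|---|---|---|
| rank | – | $O(1)$ | a fixed number of queries |
| $\operatorname{bl}$ | rank | $\Theta(1/\varepsilon)$ | point queries |
| $\operatorname{cc}$ | $\operatorname{bl}$ | $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ and $O(\varepsilon^{-2+\tau})$ | Hamming balls of fixed radius |
| – | $\operatorname{cc}$ | no bound independent of $n$ | ranges |

*General query matrices.* The closest streaming work is that of Bulanek, Kumar, Meka, Nelson and Sarlós [4]. It turns a factorization of $M$ into an algorithm whose space is proportional to $1/\varepsilon$ times the cost of the factorization. Lin, Mirrokni and Woodruff [17] bound this cost from below for prefix queries. Lemma 4 goes in the opposite direction, from an arbitrary algorithm to a factorization.Gopalan et al. [8] study the estimation of $b^{\mathsf T}Ma$ by two interacting parties with static inputs. There, a linear dependence on $1/\varepsilon$ is available far beyond equality predicates. Their debiasing idea, a form of control variates, underlies Lemma 8. The sampler in that lemma adapts the exponential scaling of [14]. Compressing Hamming distance into matrix rank appears in [7].

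*Reductions to linear sketches.* Lemma 1 is a simple special case of the principle developed in [1,16]. Conditioning on the states between random blocks comes from [13], and polynomial-length integer streams are treated in [15].

*Block complexity.* Hambardzumyan, Hatami and Hatami [11] conjectured that bounded $\gamma_2$ norm implies bounded block complexity for Boolean matrices. This is the case $A=E$ of Theorem 3. Partial results appear in [2,6]. Goh and Hatami [6] obtained a bound polylogarithmic in the dimension, and we borrow from them the averaging of almost-integral columns to decrease a squared norm. That idea follows Green and Sanders [9]. To our knowledge, the conjecture was settled in [3], with a far better bound than ours. We cite that preprint from memory and do not rely on it, and we do not claim the exact case as new.

The gap theorem requires the tolerance $2^{-O(K)}$, because this is what produces the factor $\log(1/\varepsilon)$. For translation-invariant matrices over abelian groups, such a threshold is due to Méla [18], and the use of Chebyshev polynomials follows that setting. Theorem 3 obtains it with no group structure. The division of its proof into Lemmas 6 and 7 was suggested by the dichotomy between pseudoplanes and weakly normal relations in stability theory [20].

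## 7. Conclusions

In the model considered here, a class of counting queries that can be answered under deletions in $O(1/\varepsilon)$ words can be answered by a bounded number of count-min sketches. The space bound alone therefore implies that pairwise independent hashing of the keys is enough, and that an update need touch only a constant number of counters.

Three questions remain. We have not determined the exact power of the logarithm in the gap. We do not know whether every class of the third type takes $\varepsilon^{-1-o(1)}$ words. Finally, our bound on the number of keys comes from iterated Ramsey arguments, and a reasonable bound would be needed before the keys could be found in practice.
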